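# Fictitious Play in Constant-Sum Games and the Origin of Utility

Claude

*Autonomous unpublished manuscript*

We study finite two-person constant-sum games with positive payoffs in which each player chooses a strategy with probability proportional to a power of its expected payoff. Let $m$ bound the number of strategies, and let $a$ be the smallest payoff, measured in units of what is at stake in a change of strategy. If $a\ge\frac14\ln m+12$, then equilibrium is unique and fictitious play converges to it almost surely, whatever the two exponents. Apart from the additive constant, this condition cannot be weakened without losing uniqueness. For large $m$, convergence can fail almost surely with $a$ as large as $(\frac18-o(1))\ln m$. In one fixed game with duplicated strategies, play cycles with positive probability for every sufficiently large common exponent. *Journal of Economic Literature* Classification Numbers: C72, C73.

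## 1. INTRODUCTION

Games of pure conflict have been the standard success of learning theory since Brown (1951) proposed fictitious play and Robinson (1951) proved that it solves them. Her theorem does not extend to general games (Shapley, 1964), but it does extend to players whose payoffs suffer additive shocks. Building on Fudenberg and Kreps (1993) and Benaïm and Hirsch (1999), the work of Hofbauer and Sandholm (2002) and Hofbauer and Hopkins (2005) shows that such players converge to a unique perturbed equilibrium in every two-person zero-sum game, at every level of noise. This covers the exponential logit rule of McKelvey and Palfrey (1995).

Chen, Friedman, and Thisse (1997) model bounded rationality differently. Their players choose with probabilities proportional to the $\mu$th power of expected payoff, where $\mu$ measures rationality. They prove that fictitious play converges when $\mu$ is small, and they show by example that equilibrium moves when a constant is added to all payoffs. The later theory does not reach their rule. As Hofbauer and Sandholm observe, a rule of this ratio form arises from additive shocks only if it is exponential. Other departures from standard best replies have been examined, recently by Liang *et al.* (2026) for games in which a player has two actions. To our knowledge, however, it has not been asked whether Robinson's theorem holds for the power rule.

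The answer depends on the origin of utility. A player who responds to payoff ratios discriminates more sharply when all her payoffs are low, and an opponent who plays well makes them low. Playing well can therefore be mutually reinforcing even under pure conflict. We find how high the origin must be to neutralize this effect. With at most $m$ strategies per player, the level that guarantees uniqueness and convergence at all degrees of rationality is $\frac14\ln m+O(1)$, in the units defined in Section 2. At lower levels there can be several equilibria, or a single equilibrium to which play almost surely does not converge. The latter construction also shows that, among rules that raise a smooth increasing function of payoff to the power $\mu$, only the exponential converges in all constant-sum games for all $\mu$.

One might expect convergence to return in any given game as $\mu$ grows, since Robinson's theorem applies at $\mu=\infty$. Uniqueness and local stability do return, but global convergence need not. We construct one game that has a stable cycle for all large finite $\mu$.

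The convergence proof follows Hofbauer and Hopkins in adding two measures of suboptimality so that the zero-sum terms cancel. Here the cancellation requires a relative entropy weighted by payoffs, and it leaves a remainder that must be estimated sharply. The constant $\frac14$ is related to the fact that the variance of a log-probability on $m$ points is at most about $\frac14\ln^2m$ (see Reeb and Wolf, 2015). The construction of the stable cycle uses the conservative structure of zero-sum replicator dynamics (Hofbauer, 1996) and a hexagonal orbit of the kind studied by Sparrow *et al.* (2008) and Ostrovski and van Strien (2011).

Section 2 sets out the model. Section 3 treats uniqueness, Section 4 treats fictitious play, and Section 5 concludes.

## 2. THE GAME AND THE CHOICE RULE

This section describes the one-shot game and the scale on which its utility origin is measured.

Two players have at most $m$ pure strategies each. Their payoff matrices $A$ and $B$ have positive entries, and $A_{jk}+B_{jk}$ does not depend on $(j,k)$. The smallest and largest entries of the two matrices are $\underline u$ and $\bar u$. Let $S$ be the set of mixed strategy profiles $(x,y)$. The expected payoffs of the pure strategies are $U=Ay$ and $V=B^{\top}x$. Given rationality parameters $\mu_1,\mu_2>0$, the boundedly rational best reply is $\beta(x,y)=(b,c)$, where

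$$b_j=\frac{U_j^{\mu_1}}{\sum_l U_l^{\mu_1}},\qquad c_k=\frac{V_k^{\mu_2}}{\sum_l V_l^{\mu_2}}.\tag{1}$$

An *equilibrium* is a fixed point of $\beta$. This is the boundedly rational Nash equilibrium of Chen, Friedman, and Thisse.

**DEFINITION 1.** The *stake* $D$ is the least number with the following property. For either player and any two of her pure strategies, the payoff differences between them, one for each pure strategy of the opponent, lie together with zero in an interval of length $D$. The *normalized origin* is $a=\underline u/D$.

Thus the stake in a switch is the most that it can gain plus the most that it can lose. The number $D$ lies between half and twice the range of $A$. We exclude the trivial case $D=0$.

Since Eq. (1) is invariant to scale, we take $D=1$ when proving uniqueness or convergence. Put

$$\kappa=1+1/a,\qquad E=\ln m+9.$$

Then $U_j\ge a$ and $U_j/U_l\le\kappa$, and likewise for $V$. The letters $\xi$ and $\eta$ denote vectors whose coordinates sum to zero, and $\|\xi\|=\frac12\sum_j|\xi_j|$. Such a vector is $\|\xi\|$ times a difference of two probability vectors. Because $A\eta=-B\eta$ and $A^{\top}\xi=-B^{\top}\xi$, Definition 1 gives

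$$|\xi\cdot Ay|\le\|\xi\|,\qquad |x\cdot A\eta|\le\|\eta\|,\qquad |\xi\cdot A\eta|\le\|\xi\|\,\|\eta\|\tag{2}$$

for all $(x,y)\in S$. The same bounds hold for $B$.

## 3. UNIQUENESS OF EQUILIBRIUM

We show here that equilibrium is unique when either the origin or rationality is high enough, and that both bounds are asymptotically sharp. Two lemmas come first. They are used again in Section 4.

For positive probability vectors let

$$K(x,b)=\sum_jx_j\ln\frac{x_j}{b_j},\qquad J(x,b)=K(x,b)+K(b,x).$$

Let $\phi(\tau)=\tau\operatorname{artanh}\tau$ on $[0,1)$. This function increases from zero to infinity and satisfies $\phi(\tau)\ge\tau^2+\tau^4/3$.

**LEMMA 1.** *Let $x$ and $b$ be positive probability vectors on at most $m$ points, and define $\tau$ by $J=J(x,b)=4\phi(\tau)$. Then $\|b-x\|\le\tau$. If $0\le h_j\le\ln(1/b_j)$ for all $j$, then*

$$|(b-x)\cdot h|\le E\tau+2J.$$

*Proof.* Assume $x\ne b$ and let $t=\|b-x\|$. The first assertion is a known refinement of Pinsker's inequality (see Gilardoni, 2006). Merge the coordinates with $b_j>x_j$, and merge the others. This does not increase $J$, so $J\ge t\int_s^{s+t}dr/[r(1-r)]$ for some $s$. The integral is smallest when the interval is centered at $\frac12$, which gives $J\ge4\phi(t)$.

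Put $r_j=\max\{0,\ln(1/(mb_j))\}$. Since $0\le h_j\le\ln m+r_j$,

$$|(b-x)\cdot h|\le\tau\ln m+\sum_j|b_j-x_j|r_j.$$

For $0<\varepsilon\le\frac12$, distinguishing whether or not $|\ln(b_j/x_j)|\ge\varepsilon r_j$ gives

$$|b_j-x_j|r_j\le\varepsilon^{-1}(b_j-x_j)\ln(b_j/x_j)+b_jr_j(e^{\varepsilon r_j}-1).$$

By convexity, $e^{\varepsilon r}-1\le2\varepsilon e^{r/2}$. Also $b_j=e^{-r_j}/m$ whenever $r_j>0$, and $re^{-r/2}\le1$. Hence $\sum_j|b_j-x_j|r_j\le J/\varepsilon+2\varepsilon$. Take $\varepsilon=\tau/2$. Since $(1-\tau)\operatorname{artanh}\tau\le\tau$, we have $J/\tau\le4\tau+J$, so the sum is at most $9\tau+2J$. ∎

At an interior profile $(x,y)$ with best reply $(b,c)$, define the payoff-weighted distributions

$$\tilde x_j=\frac{U_jx_j}{U\cdot x},\qquad\tilde b_j=\frac{U_jb_j}{U\cdot b},$$

and put

$$J_1=J(\tilde x,\tilde b)=4\phi(\tau_1),\qquad w_1=\frac{U\cdot b}{\mu_1},\qquad \ell_1=\min\{1,Ew_1\}.$$

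Define $J_2,\tau_2,w_2,\ell_2$ in the same way from $y,c,V,\mu_2$. Each statement about player 1 has a counterpart for player 2.

**LEMMA 2.** *At every interior profile,*

$$\|b-x\|\le\kappa\tau_1,\qquad|(b-x)\cdot U|\le\kappa(\ell_1\tau_1+2w_1J_1).$$

*Proof.* If $U\cdot x\le U\cdot b$, then $x_j-b_j\le(U\cdot x)(\tilde x_j-\tilde b_j)/U_j$. Summing positive parts gives $\|b-x\|\le\kappa\|\tilde b-\tilde x\|\le\kappa\tau_1$. In the other case, exchange $x$ and $b$. By Eq. (2), this also proves the second inequality when $\ell_1=1$.

Now let $h_j=\mu_1U_{\min}(1/U_j-1/U_{\max})$. Then

$$0\le h_j\le\mu_1\ln(U_{\max}/U_j)\le\ln(1/\tilde b_j).$$

Since $\sum_j\tilde x_j/U_j=1/(U\cdot x)$, and similarly for $b$,

$$(b-x)\cdot U=\frac{U\cdot x}{U_{\min}}\,w_1\,(\tilde x-\tilde b)\cdot h.$$

Lemma 1 bounds the absolute value by $\kappa w_1(E\tau_1+2J_1)$, which settles the case $\ell_1=Ew_1$. ∎

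Call an equilibrium *locally stable* if all eigenvalues of $\beta'-I$ on the tangent space of $S$ have negative real parts there.

**THEOREM 1.** *The equilibrium is unique and locally stable if either*

$$\text{(i)}\quad a\ge\tfrac14\ln m+5\qquad\text{or}\qquad\text{(ii)}\quad\sqrt{\mu_1\mu_2}>\tfrac14\kappa^2(\bar u/\underline u)(\ln m+9)^2.$$

*Proof.* Fix an equilibrium $(x,y)$ and a tangent vector $\zeta=(\xi,\eta)$. Put

$$p=\xi\cdot U,\qquad q=\eta\cdot V=-x\cdot A\eta,\qquad z=\xi\cdot A\eta.\tag{3}$$

With $U$ held fixed, the derivative of $x\mapsto\tilde x$ in the direction $\xi$ is $\tilde\xi_j=\tilde x_j[\xi_j/x_j-p/(U\cdot x)]$. Let $\chi_1=\sum_j\tilde\xi_j^2/\tilde x_j$, and define $\chi_2$ likewise. The quadratic form $w_1\chi_1+w_2\chi_2$ is positive definite. Let $\langle\cdot,\cdot\rangle$ be its inner product.

If $\xi'$ is the first component of $\beta'\zeta$, then $\xi'_j/x_j$ equals $\mu_1(A\eta)_j/U_j$ plus a term independent of $j$. As $\sum_j\tilde\xi_j=0$, player 1 contributes

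$$w_1\mu_1\sum_j\frac{\tilde\xi_j(A\eta)_j}{U_j}=z+\frac{pq}{U\cdot x}$$

to $\langle\zeta,\beta'\zeta\rangle$. Player 2 contributes $-z+pq/(V\cdot y)$.

Apply Lemma 2 at $(x+\varepsilon\xi,y)$, where $b=x$ and $J_1=\varepsilon^2\chi_1+O(\varepsilon^3)$. Letting $\varepsilon\to0$ gives $|p|\le\frac12\kappa\ell_1\sqrt{\chi_1}$. Similarly $|q|\le\frac12\kappa\ell_2\sqrt{\chi_2}$. Therefore

$$\langle\zeta,\beta'\zeta\rangle\le\frac{2|pq|}{a}\le\frac{\kappa^2\sqrt{\ell_1\ell_2}}{4a}(\ell_1\chi_1+\ell_2\chi_2)\le\frac{\kappa^2E\sqrt{\ell_1\ell_2}}{4a}\langle\zeta,\zeta\rangle.$$

Under (i), the last coefficient is below one because $E/4<a-2$ and $\kappa^2(a-2)\le a$. Under (ii), it is below one because $\ell_i\le E\bar u/\mu_i$.

Every equilibrium is thus locally stable and has fixed point index $+1$. Since $\beta$ maps $S$ into its interior, the indices sum to one. ∎

**THEOREM 2.** *Let $0<a\le\frac14\ln(m-1)-1$. Some $m\times m$ constant-sum game with normalized origin $a$ and $\bar u/\underline u=1+2/a$ has at least three equilibria when*

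$$\mu_1=\mu_2=\mu=\ln(m-1)\Big/\ln\frac{2a+3}{2a+1}.$$

*Proof.* Let $r=(1,0,\dots,0)$, and let strategy $j$ earn $a+1+r_j-r_k$ against strategy $k$ for either player. The stake is one. If the opponent gives strategy 1 probability $s$, the reply gives it probability $g(s)$, where

$$\ln\frac{g(s)}{1-g(s)}=\mu\ln\frac{a+2-s}{a+1-s}-\ln(m-1).$$

Thus $g(\frac12)=\frac12$. Put $G=[(a+\frac12)(a+\frac32)]^{1/2}<a+1$. The logarithmic mean exceeds the geometric mean, so $\mu\ge G\ln(m-1)$ and

$$g'(\tfrac12)=\frac{\mu}{4G^2}>\frac{\ln(m-1)}{4(a+1)}\ge1.$$

Since $g(0)>0$ and $g(1)<1$, there is another fixed point on each side of $\frac12$. Each fixed point gives a symmetric equilibrium. ∎

Condition (i) is therefore sharp up to an additive constant. At the largest admissible $a$, the example has $\mu\sim\frac14\ln^2m$ while $\kappa$ and $\bar u/\underline u$ tend to one. Hence the factor $\frac14$ in (ii) is also sharp.

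## 4. FICTITIOUS PLAY

We turn to repeated play. Global convergence is established first, and two ways in which it fails are then described.

The first actions are arbitrary. Afterwards, if $\bar P_t\in S$ records the frequencies of past actions, the players draw their actions independently from $\beta(\bar P_t)$. The associated differential equation is

$$\dot x=b-x,\qquad\dot y=c-y.\tag{4}$$

We use three results from stochastic approximation. They hold whenever $\beta$ is a $C^2$ map of $S$ into its interior, since the noise is then nondegenerate and every finite continuation of play has positive probability.

**(F1)** Almost surely, every limit point of $\bar P_t$ lies on a solution of Eq. (4) that stays in the set of limit points for all real times (Benaïm, 1999, Sections 4 and 5). In particular, almost surely a limit of $\bar P_t$, if there is one, is an equilibrium.

**(F2)** Convergence to a hyperbolic rest point having an eigenvalue with positive real part has probability zero (Pemantle, 1990, Theorem 1).

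**(F3)** An asymptotically stable periodic orbit is, with positive probability, the set of limit points of $\bar P_t$ (Benaïm, 1999, Theorem 7.3, together with (F1)).

### 4.1. Global Stability

The following inequality lets us keep the sharp constant even when the players differ greatly in rationality.

**LEMMA 3.** *If $0<\ell_i\le1$ and $0\le\tau_i<1$, then*

$$\tau_1\tau_2\big[\ell_1\min\{1,\ell_2+\tau_1\}+\ell_2\min\{1,\ell_1+\tau_2\}\big]\le\ell_1\phi(\tau_1)+\ell_2\phi(\tau_2).$$

*Proof.* By symmetry assume $r=\ell_2/\ell_1\le1$. Write $s=\tau_1$ and $t=\tau_2$. Since $\ell_2\le r$, it suffices to show

$$st\,[\min\{1,r+s\}+r]\le\phi(s)+r\phi(t).$$

Both sides are affine in $r$ on $[0,1-s]$ and on $[1-s,1]$. The cases $r=0$ and $r=1$ follow from $\phi(s)\ge s^2$. At $r=1-s$, put $d=t-s$. The right side minus the left is at least

$$d^2-std+(s^4+rt^4)/3.$$

If $r\ge\frac16$, this is at least $(\frac23\sqrt r-\frac14)s^2t^2\ge0$. If $r<\frac16$, then $d<\frac16$ and $s>\frac56$, so $std\le s/6\le s^4/3$. ∎

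**THEOREM 3.** *If $a\ge\frac14\ln m+12$, then for all $\mu_1,\mu_2>0$ the empirical frequencies and the choice probabilities converge almost surely to the unique equilibrium.*

*Proof.* Let $K_1=K(\tilde x,\tilde b)$ and $K_2=K(\tilde y,\tilde c)$, and define

$$L_1=\frac{U\cdot x}{\mu_1}K_1,\qquad L_2=\frac{V\cdot y}{\mu_2}K_2,\qquad L=L_1+L_2,\qquad W=w_1J_1+w_2J_2.$$

The function $L$ is bounded, vanishes only at equilibrium, and satisfies $0\le L\le\kappa W$. We differentiate it along an interior solution of Eq. (4). Put $\xi=b-x$ and $\eta=c-y$, and define $p,q,z$ by Eq. (3). Then $\dot U=A\eta$.

Let $\theta=(U\cdot x)/(U\cdot b)$, so that $\sum_jU_j(\theta b_j-x_j)=0$. Then

$$\mu_1L_1=\sum_jU_jk_j,\qquad k_j=x_j\ln\frac{x_j}{\theta b_j}-x_j+\theta b_j\ge0,$$

and

$$\mu_1\dot L_1=\sum_j\dot U_jk_j+\sum_jU_j\xi_j\ln\frac{\tilde x_j}{\tilde b_j}+\sum_jU_j(\theta b_j-x_j)\frac{d}{dt}\ln(\theta b_j).$$

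The first sum is at most $\kappa K_1$, because $|\dot U_j|\le1$. The second equals $-(U\cdot b)J_1+pK_1$, because $U_j\xi_j=(U\cdot b)(\tilde b_j-\tilde x_j)+p\tilde x_j$. In the third, $\frac d{dt}\ln(\theta b_j)$ equals $\mu_1\dot U_j/U_j$ plus a term independent of $j$. That sum is therefore

$$\mu_1(\theta b-x)\cdot A\eta=\mu_1\Big[z-\frac{p}{U\cdot b}\,b\cdot A\eta\Big].$$

Using $K_1\le J_1$, $|p|\le1$, and $U\cdot b\ge a$, we obtain

$$\dot L_1\le z-\Big(1-\frac{1+\kappa}{a}\Big)w_1J_1+\frac{|p|\,|b\cdot A\eta|}{a}.\tag{5}$$

It remains to bound the last product. By Eq. (2) and Lemma 2, $|b\cdot A\eta|\le\kappa\tau_2$. Also $b\cdot A\eta=z-q$ and $|z|\le\kappa^2\tau_1\tau_2$. Applying Lemma 2 to $p$ and $q$ now gives

$$|p|\le\kappa\ell_1\tau_1+2\kappa w_1J_1,\qquad|b\cdot A\eta|\le\kappa^2\tau_2\min\{1,\ell_2+\tau_1\}+2\kappa w_2J_2.$$

Both left sides are at most one. For nonnegative numbers, $X\le\min\{1,X_0+X_1\}$ and $Y\le\min\{1,Y_0+Y_1\}$ imply

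$$XY\le\min\{1,X_0\}Y+X_1\le X_0Y_0+X_1+Y_1.$$

Hence

$$|p|\,|b\cdot A\eta|\le\kappa^3\ell_1\tau_1\tau_2\min\{1,\ell_2+\tau_1\}+2\kappa W.\tag{6}$$

Add Eq. (5) to its counterpart for player 2, in which $z$ is replaced by $-z$. Equation (6), Lemma 3, and $\ell_i\phi(\tau_i)\le Ew_iJ_i/4$ yield

$$a\dot L\le-\big[a-1-5\kappa-\kappa^3E/4\big]W.$$

By hypothesis $E/4\le(a-3)-\frac{27}4$, and $\kappa^3(a-3)\le a$. The bracket is therefore at least $\frac{27}4\kappa^3-1-5\kappa\ge\frac34\kappa$. Consequently

$$\dot L\le-\frac{3}{4a}L.\tag{7}$$

A solution that stays in $S$ for all real times is interior. Since $L$ is bounded, Eq. (7) forces $L=0$ along it. The theorem follows from (F1), Theorem 1, and the continuity of $\beta$. ∎

### 4.2. Instability

In the remaining examples, strategies come in identical copies, which we group into *types*. Copies are chosen with equal probability, so under Eq. (4) differences between their frequencies decay like $e^{-t}$. The type frequencies obey an equation of the same form, with the weight of each type in Eq. (1) multiplied by its number of copies. Equilibria, periodic orbits, and their stability can thus be studied at the level of types.

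**THEOREM 4.** (i) *For every $c_0<\frac18$ and all sufficiently large $m$, there are an $m\times m$ constant-sum game with $a\ge c_0\ln m$ and a common parameter $\mu$ for which the equilibrium is unique and fictitious play converges with probability zero.*

(ii) *Let $f$ be a positive $C^3$ function with positive derivative on an open interval. Replace the weights in Eq. (1) by $f(U_j)^\mu$ and $f(V_k)^\mu$. Then fictitious play converges almost surely, for all $\mu>0$ and all finite two-person constant-sum games with payoffs in that interval, if and only if $\ln f$ is affine.*

*Proof.* If $\ln f$ is affine, the rule is the exponential logit, for which almost sure convergence in zero-sum games is due to Hofbauer and Sandholm (2002). Otherwise let $\psi=\ln f$ and choose $u_0$ with $\psi''(u_0)\ne0$. For (i), take $\psi=\ln$ and $u_0=1$. Fix $\gamma>8$.

Each player has three types, with $1$, $1$, and $m-2$ copies. Put

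$$r=(1,1,0),\qquad x^*=(\tfrac14,\tfrac14,\tfrac12),\qquad C=\begin{pmatrix}0&2&-1\\-2&0&1\\1&-1&0\end{pmatrix}.$$

The kernel of the skew-symmetric matrix $C$ is spanned by $x^*$. Let type $j$ earn

$$u_0+\delta(r_j-r_k)+\frac{\omega}{\mu\psi'(u_0)}C_{jk}$$

against type $k$, where $\omega$ is a large constant chosen below. Determine $\mu$ and $\delta$ by

$$\mu=\frac{\gamma}{|\psi''(u_0)|\delta^2},\qquad\mu\big[\psi(u_0+\delta/2)-\psi(u_0-\delta/2)\big]=\ln\frac{m-2}{2}.\tag{8}$$

For large $m$ there is a solution with $\delta\downarrow0$ as $m\to\infty$, and Eq. (8) makes $x^*$ the reply to $x^*$.

Expand $\psi$ to second order at $u_0$. Up to a term independent of $j$,

$$\mu[\psi(U_j(y))-\psi(U_j(x^*))]=[M(y-x^*)]_j+O(\delta),\qquad M=\omega C\pm\gamma rr^{\top}.$$

The sign is opposite to that of $\psi''(u_0)$, and the error is $O(\delta)$ in the $C^1$ norm. The reply function therefore converges in $C^1$ to the map $g$ with $g_j(y)\propto x^*_j\exp[M(y-x^*)]_j$.

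Suppose $x=g(y)$ and $y=g(x)$, and put $\xi=x-x^*$ and $\eta=y-x^*$. Then

$$J(x,x^*)+J(y,x^*)=\xi\cdot M\eta+\eta\cdot M\xi=\pm2\gamma(r\cdot\xi)(r\cdot\eta)\le\gamma/2.$$

So the coordinates of $x$ and $y$ are bounded away from zero, uniformly in $\omega$. Let $\pi$ be the orthogonal projection onto the plane $\Pi\subset\mathbb R^3$ of vectors summing to zero. Taking logarithms in the fixed point equations gives

$$\omega(\|\pi C\xi\|+\|\pi C\eta\|)\le c_\gamma(\|\xi\|+\|\eta\|),$$

with $c_\gamma$ independent of $\omega$. The map $\pi C$ is injective on $\Pi$, because a constant vector $C\xi$ must vanish by $x^*\cdot C\xi=0$. For large $\omega$, then, $\xi=\eta=0$.

The derivative $g'(x^*)$ is $\Sigma M$ restricted to $\Pi$, where $\Sigma=\operatorname{diag}(x^*)-x^*x^{*\top}$. Its trace is $\pm\gamma\,r\cdot\Sigma r=\pm\gamma/4$, and its determinant tends to $+\infty$ with $\omega$. For large $\omega$ its eigenvalues are nonreal, with real part $\pm\gamma/8$. The linearization of the limiting Eq. (4) thus has eigenvalues with real parts $-1+\gamma/8>0$ and $-1-\gamma/8$.

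Fix such an $\omega$. By $C^1$ convergence, for all large $m$ the equilibrium is unique, hyperbolic, and unstable. By (F1) and (F2), convergence has probability zero. This proves (ii).

For the power rule, $D\sim\delta$ and $\underline u\to1$, so Eq. (8) gives $a\sim(\ln m)/\gamma$. Taking $\gamma$ close to $8$ proves (i). ∎

### 4.3. Cycles Among Nearly Rational Players

By Theorem 1(ii), local instability disappears from any fixed game as $\mu$ grows. We now show that a cycle can remain. The example is built from a perturbed rock–paper–scissors matrix,

$$Z=\begin{pmatrix}-1+\rho&-\rho&1\\1-\rho&-1&\rho\\0&1+\rho&-1-\rho\end{pmatrix}.$$

Its rows and columns sum to zero, and for small $\rho$ it is invertible on $\Pi$. Let $\sigma(u)_j=e^{u_j}/\sum_le^{u_l}$, and consider on $\Pi\times\Pi$ the system

$$\dot u=Z\sigma(v),\qquad\dot v=-Z^{\top}\sigma(u).\tag{9}$$

It preserves volume and the function $H=\ln\sum_je^{u_j}+\ln\sum_ke^{v_k}$.

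At large scales Eq. (9) approaches the *limit system* $\dot u=Ze_k$, $\dot v=-Z^{\top}e_j$. Here $e_j$ is a unit vector, and the *phase* $(j,k)$ indexes the largest coordinates of $u$ and $v$. The limit system preserves $H_\infty=\max u+\max v$.

**LEMMA 4.** *Let $\rho>0$ be sufficiently small. On $H_\infty=1$ the limit system has a closed orbit that spends the same time $\alpha$ in each of the successive phases*

$$(1,1),\ (2,1),\ (2,2),\ (3,2),\ (3,3),\ (1,3).$$

*For all large $h$, Eq. (9) has a periodic orbit $\Gamma_h$ on $H=h$, depending smoothly on $h$, whose return map within that level has nonreal eigenvalues. When space and time are divided by $h$, the orbit $\Gamma_h$ converges uniformly to the closed orbit above.*

*Proof.* First take $\rho=0$, and read indices modulo 3. At a change of phase, one player's two largest coordinates are tied. Let $d_1$ be their lead over her third coordinate. Let $d_2$ and $d_3$ be the leads of the other player's largest coordinate, say coordinate $i$, over coordinates $i+1$ and $i+2$.

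Along the listed itinerary, the next change occurs after time $d_2/2$. The players' roles are then exchanged, and the leads become

$$(d_3-d_2/2,\ d_1+d_2/2,\ d_2).$$

This linear map fixes $(1,2,2)$, which gives a hexagonal orbit with six unit durations and transversal changes of phase. Its characteristic polynomial is $(\lambda-1)(\lambda^2+\lambda/2+1)$. The return map within a level of $H_\infty$ therefore has eigenvalues $e^{\pm6\mathrm i\vartheta}$, where $\cos\vartheta=-\frac14$. These are nonreal, since $\cos6\vartheta=-\frac7{128}$.

For $\rho\ne0$, six unit durations still trace a closed polygon, because each row and column is used twice. We must translate it so that the required ties occur at its corners. For each player this imposes three linear conditions on a translation in $\Pi$. They are solvable exactly when the entries of $Z$ in the six phases sum to zero, and they do. For small $\rho$, the strict inequalities and the nonreal eigenvalues persist. Rescale the orbit to $H_\infty=1$.

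Dividing space and time by $h$ turns Eq. (9) into the field $X_h=(Z\sigma(hv),-Z^{\top}\sigma(hu))$, which preserves $H_h(u,v)=H(hu,hv)/h$. Away from ties, $X_h$ and $H_h$ converge in $C^1$ to the limit field and to $H_\infty$.

Consider a corner, say one at which $s=u_{j+1}-u_j$ becomes positive. Let $X^-$ and $X^+$ be the limit velocities before and after it, and let $G_h(s)=h^{-1}\ln(1+e^{hs})$. On a fixed neighborhood of the corner,

$$X_h=X^-+(X^+-X^-)G_h'(s)+O(e^{-c_1h})$$

in $C^1$, for some $c_1>0$. The jump $X^+-X^-$ has no $u$ component. If the error term is dropped, $s$ therefore grows at a constant rate $\nu>0$, and the displacement after time $t$ is

$$tX^-+(X^+-X^-)\,[G_h(s+\nu t)-G_h(s)]/\nu.$$

Where $s<0<s+\nu t$, this converges locally in $C^1$ to the displacement of the limit system. The first two derivatives of the truncated field are $O(h)$ and $O(h^2)$. By Gronwall's inequality, restoring the error changes the time-$t$ map by $O(h^2e^{(c_2t-c_1)h})$ in $C^1$, for some constant $c_2$. This tends to zero if each corner is passed in a fixed short time $t<c_1/c_2$.

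The return maps to a section through the middle of a side thus converge in $C^1$, and so do their restrictions to $H_h=1$. The limit has a fixed point with nonreal eigenvalues. The implicit function theorem gives the required family of orbits. ∎

**THEOREM 5.** *There is a constant-sum game with positive payoffs, in which player 2 has three strategies, such that the following holds for every sufficiently large common parameter $\mu$. The equilibrium is unique and locally stable, but with positive probability the limit points of fictitious play form a nonconstant periodic orbit. On that event, each strategy of player 2 has choice probability above $0.9$ infinitely often.*

*Proof.* Fix $\rho<1$ as in Lemma 4, and let the payoffs be $2+Z_{jk}$ and $2-Z_{jk}$. Player 1 has $N_1$ copies of the first row and $N_2$ copies of each other row. The number $\Lambda=\ln(N_1/N_2)$ will be chosen independently of $\mu$. Uniqueness and local stability for large $\mu$ then follow from Theorem 1(ii).

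Put $\varepsilon=1/\mu$ and $\theta=\Lambda(\frac23,-\frac13,-\frac13)$. For the type frequencies use the coordinates

$$u=\theta+\tfrac\mu2Zy,\qquad v=-\tfrac\mu2Z^{\top}x.$$

For large $\mu$, a given bounded set of $(u,v)$ corresponds to interior profiles. With $\mu t/2$ as the new time, Eq. (4) becomes

$$\dot u=Zc-2\varepsilon(u-\theta),\qquad\dot v=-Z^{\top}b-2\varepsilon v,\tag{10}$$

where, with logarithms taken coordinatewise,

$$b=\sigma\big(\theta+\varepsilon^{-1}\ln(1+\varepsilon(u-\theta))\big),\qquad c=\sigma\big(\varepsilon^{-1}\ln(1+\varepsilon v)\big).$$

This system extends smoothly to $\varepsilon=0$, where it is Eq. (9). Its divergence is $-8\varepsilon$.

We use Melnikov's method, computing the first-order change in $H$ over one circuit. With squares taken coordinatewise,

$$b=\sigma(u)-\tfrac\varepsilon2\sigma'(u)(u-\theta)^2+O(\varepsilon^2),\qquad c=\sigma(v)-\tfrac\varepsilon2\sigma'(v)v^2+O(\varepsilon^2).$$

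Because $\sigma'$ is symmetric, the coefficient of $\varepsilon$ in $\dot H$ is

$$\tfrac12(u-\theta)^2\cdot\dot b+\tfrac12v^2\cdot\dot c-2\,[b\cdot(u-\theta)+c\cdot v],$$

evaluated along Eq. (9) with $b=\sigma(u)$ and $c=\sigma(v)$.

On $\Gamma_h$ we have $\oint b\cdot du=0$, since $b\cdot du$ is an exact differential. Also $Z^{\top}\oint b\,dt=0$, so $\oint b\,dt$ has equal coordinates and $\oint b\cdot\theta\,dt=0$. Integrating by parts, the first-order change in $H$ is $\varepsilon\Delta(h)$, where

$$\Delta(h)=\Lambda Q(h)-R(h),\qquad Q(h)=\oint b_1\,du_1,$$

$$R(h)=\oint\Big(\sum_jb_ju_j\,du_j+\sum_kc_kv_k\,dv_k\Big)+2\oint(b\cdot u+c\cdot v)\,dt.$$

Let $T(h)$ be the period. Lemma 4 and dominated convergence give

$$T/h\to6\alpha,\qquad Q/h\to\alpha(Z_{11}+Z_{13})=\alpha\rho,\qquad R/h^2\to12\alpha.$$

For the last limit, note that the first integral in $R$, divided by $h^2$, tends to $\frac12\oint d[(\max u)^2+(\max v)^2]=0$.

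Thus $F=R/Q$ is smooth for large $h$, and $F(h)\sim12h/\rho$. The mean value theorem on the intervals $[n,2n]$ gives points $h_n\to\infty$ with $F'(h_n)\to12/\rho$. Along this sequence $QF'/T\to2$. Hence

$$0<QF'<8T\tag{11}$$

on an open interval of values of $h$ so large that each $c_k$ exceeds $0.95$ somewhere on $\Gamma_h$. Since $F$ is increasing there and logarithms of rationals are dense, we can fix $h^*$ in this interval and integers $N_1,N_2$ with $\Lambda=F(h^*)$. Then $\Delta(h^*)=0$ and $\Delta'(h^*)=-QF'<0$.

On a section transversal to $\Gamma_{h^*}$, take coordinates $(\zeta,h)\in\mathbb R^2\times\mathbb R$ with $h=H$. Let $\Gamma_h$ meet the section at $(\zeta(h),h)$. The return map of Eq. (10) has the smooth form

$$(\zeta,h)\mapsto\big(\Phi(\zeta,h,\varepsilon),\ h+\varepsilon\Psi(\zeta,h,\varepsilon)\big),\qquad\Psi(\zeta(h),h,0)=\Delta(h).$$

At $\varepsilon=0$ the matrix $\partial_\zeta\Phi-I$ is invertible, and $\Delta'(h^*)\ne0$. The implicit function theorem therefore solves $\Phi=\zeta$ and $\Psi=0$ for all small $\varepsilon$. This gives a periodic orbit near $\Gamma_{h^*}$.

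At $\varepsilon=0$ the derivative of the return map has a nonreal pair of eigenvalues and the simple eigenvalue one. The latter has left eigenvector $(0,0,1)$ and right eigenvector $(\zeta'(h^*),1)$. It is therefore perturbed to

$$1+\varepsilon\Delta'(h^*)+O(\varepsilon^2)=1-\varepsilon QF'+O(\varepsilon^2).$$

By Liouville's formula, the product of the three eigenvalues is $1-8\varepsilon T+O(\varepsilon^2)$. The other two remain complex conjugates, so their squared modulus is

$$1-\varepsilon(8T-QF')+O(\varepsilon^2).$$

By Eq. (11), all three lie inside the unit circle for every small $\varepsilon>0$. The orbit is asymptotically stable, and each $c_k$ exceeds $0.9$ somewhere on it. The theorem follows from (F3). ∎

The cycle in empirical frequencies has diameter of order $1/\mu$, so it vanishes in the limit covered by Robinson's theorem. The cycle in choice probabilities does not shrink.

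## 5. CONCLUSION

For players who use the power rule, pure conflict does not by itself ensure either uniqueness or learning. Four results have been obtained for two-person constant-sum games with positive payoffs. (i) The normalized origin that guarantees a unique equilibrium and convergence to it, at all degrees of rationality, is $\frac14\ln m+O(1)$. (ii) Sufficiently high rationality restores uniqueness and local stability. (iii) For large $m$, convergence can fail almost surely at origins as high as $(\frac18-o(1))\ln m$. (iv) A fixed game can retain a stable cycle at every sufficiently high finite degree of rationality.

Some questions remain. If one asks only that play converge, allowing several equilibria, the results place the critical origin between $(\frac18-o(1))\ln m$ and $\frac14\ln m+12$. We have not determined its leading constant. The examples also use many copies of a strategy. For a given $\mu$ their conclusions survive small constant-sum perturbations that make the copies distinct, but we do not claim that this holds uniformly in $\mu$. Whether a generic constant-sum game can cycle for all large $\mu$ is left open.
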